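# MSE-RATIO REGRET OVER ALL ESTIMATORS IN THE COMPLEX LINEAR MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study estimation of a deterministic vector $x$ satisfying $0<M\le\|x\|_T\le L$ in a complex linear model. The criterion is the worst-case ratio of the mean-squared error (MSE) to that of the best linear estimator that knows $x$. Eldar minimized this ratio over linear estimators, for weighting matrices $T$ that commute with the information matrix. We allow every estimator and every positive definite $T$. For circular Gaussian noise, we determine the minimax ratio up to universal constants, and with the sharp leading constant when its logarithmic term dominates. When only the noise covariance is known, we determine it up to universal constants provided that $M^2\le L^2/2$. Explicit threshold estimators attain the upper bounds. Under either noise model, the largest possible loss from using a linear estimator is of the order of the ratio between the largest and smallest Euclidean norms in the uncertainty set.

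## 1. INTRODUCTION

In the linear model $y=Hx+w$, prior bounds on $x$ can be used to improve on least squares. The standard way to do so is to minimize the worst-case MSE. For Gaussian noise and ellipsoidal bounds, linear estimators are then close to optimal among all estimators. This was shown in diagonal models by Pinsker [1] and by Donoho, Liu and MacGibbon [2]. Juditsky and Nemirovski [3] proved it up to a logarithmic factor in general models, including for a risk normalized by a quadratic function of $x$.

Regret criteria instead compare the MSE at each $x$ with that of a linear estimator tuned to $x$. The difference of the two was studied in [4], and their ratio by Eldar [5]. The main result of [5], its Theorem 1, assumes that $T$ commutes with $H^*C_w^{-1}H$, where $C_w$ is the noise covariance. It shows that the best *linear* estimator is diagonal in the common eigenbasis and solves a convex program. It does not determine the size of the ratio, or whether another estimator can do substantially better.

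There is reason to expect an improvement. For a scalar normal mean, a very small risk at the origin costs only a logarithmic factor elsewhere, as in the work of Bickel [6] and the oracle inequalities of Donoho and Johnstone [7]. Armstrong, Kline and Sun [8] compute nonlinear estimators of a scalar parameter under a related ratio criterion. These results do not cover the benchmark of [5], which couples all coordinates of $x$.

Here we remove both the linearity and the commutation requirements. Our bounds have constants that do not depend on the dimension or on the matrices. In contrast to the exact linear solution of [5], they generally identify the optimum only up to such constants. The lower bounds use complex scalars, and we make no claim for a real parameter space.

Section 2 states the results, and Section 3 evaluates them for the two weighting matrices singled out in [5]. Section 4 proves the minimax bounds. Section 5 establishes the worst-case loss of linear estimation.

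## 2. THE UNRESTRICTED MINIMAX RATIO

Throughout, $y=Hx+w$, where $H\in\mathbb C^{n\times m}$ has rank $m$ and $w$ has zero mean and covariance $C_w\succ0$. With $\|x\|_T^2=x^*Tx$, the parameter lies in
$$\mathcal U=\{x\in\mathbb C^m: M\le\|x\|_T\le L\},\qquad T\succ0,\quad 0<M\le L.$$
Let $Q=H^*C_w^{-1}H$. The least-squares estimate is $z=Q^{-1}H^*C_w^{-1}y=x+\xi$, where $\xi$ has covariance $Q^{-1}$. The benchmark of [4, 5], which is the smallest MSE of a linear estimator that knows $x$, is
$$f(x)=\frac{\|x\|^2}{1+\|x\|_Q^2}.$$

The *ratio* of a measurable estimator $\hat x(y)$ is $\sup_{x\in\mathcal U}E\|\hat x-x\|^2/f(x)$. We consider three infima of this quantity:

- $\gamma_G$ is over all estimators, with $w$ circular Gaussian.
- $\gamma_C$ is over all estimators, with the ratio also maximized over all zero-mean noise laws of covariance $C_w$.
- $\gamma_L$ is over linear estimators. This is the problem of [5].

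The MSE of a linear estimator depends on the noise only through $C_w$, so $\gamma_G\le\gamma_C\le\gamma_L$.

To describe these values, define for $p\ge0$
$$\rho(p)=\max\{\operatorname{Tr}S:\ 0\preceq S\preceq Q^{-1},\ \operatorname{Tr}(TS)\le pL^2\},\qquad \rho=\rho(1).\tag{1}$$
Let $[\cdot]_+$ denote the positive part of a Hermitian matrix. For $p>0$, the trace constraint is strict at $S=0$, so Lagrange duality gives
$$\rho(p)=\min_{\mu\ge0}\Big\{\mu pL^2+\operatorname{Tr}\big[Q^{-1/2}(I-\mu T)Q^{-1/2}\big]_+\Big\}.\tag{2}$$
This is a convex line search. From a minimizer $\mu$, form
$$P=Q^{1/2}\big[Q^{-1/2}(I-\mu T)Q^{-1/2}\big]_+Q^{1/2},\qquad G_p=(P+\mu T)^{-1}P.$$

Let $a_1\ge\dots\ge a_m>0$ be the eigenvalues of $L^2T^{-1}Q$, so that $a_1=\max_{\mathcal U}\|x\|_Q^2$. Choose a basis with $v_i^*Qv_j=\delta_{ij}$ and $v_i^*Tv_j=\delta_{ij}L^2/a_i$, and put
$$k(s)=\#\{i:a_i>s\},\qquad N_s(x)=\Big(\sum_{i\le k(s)}|v_i^*Qx|^2\Big)^{1/2}.$$

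The extreme values of $\|x\|^2$ on $\mathcal U$ are $r_0=M^2/\lambda_{\max}(T)$ and $r_1=L^2/\lambda_{\min}(T)$. Since $f$ increases along rays, its minimum on $\mathcal U$ is attained where $\|x\|_T=M$, and equals $f_0=1/\lambda_{\max}(Q+T/M^2)$. Finally, with $\ln_+=\max\{\ln,0\}$, let
$$\beta=\max_{x\in\mathcal U}\frac{1+\|x\|_Q^2}{1+\|x\|^2/\rho},\qquad \ell=\min\{a_1,\ \ln_+(\rho/r_0)\}.\tag{3}$$
The quotient in (3) is monotone along each ray, so
$$\beta=\max_{K\in\{M,L\}}\lambda_{\max}\big((T/K^2+I/\rho)^{-1}(T/K^2+Q)\big).$$

**Theorem 1.** *In the complex model above, for every $T\succ0$ and $0<M\le L$, the Gaussian minimax ratio satisfies*
$$\max\Big\{\frac{\beta}{10},\frac{\ell}{180}\Big\}\le\gamma_G\le\big(\sqrt\ell+4\sqrt\beta\big)^2.\tag{4}$$
*The upper bound is met by $\hat x=0$ if $\ell=a_1$, and otherwise by*
$$\hat x=G_1z\;\mathbf 1\big\{N_{2\beta}(z)>\sqrt\ell+\sqrt{8\beta}\big\}.\tag{5}$$
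*Along any sequence of problems with $\beta/\ell\to0$, we have $\gamma_G/\ell\to1$.*

Thus $\gamma_G\asymp\beta+\ell$, where $\asymp$ means equality up to universal factors. The next theorem uses only the noise assumptions of [5].

**Theorem 2.** *In the complex model above, for any $T\succ0$ and $0<M\le L$, let*
$$\Psi(s)=s+\frac{\rho(k(s)/s)}{f_0},\qquad \Psi_*=\inf_{s\ge2\beta}\Psi(s).$$
*Then*
$$\frac{1-M^2/L^2}{61}\,\Psi_*\le\gamma_C\le16\,\Psi_*.\tag{6}$$
*For each $s\ge2\beta$, the following estimator has ratio at most $16\Psi(s)$ under every zero-mean noise law of covariance $C_w$. If $k(s)=0$, take $\hat x=0$. Otherwise set $p=k(s)/s$, let $\tilde x$ be the projection of $G_1z$ onto the Euclidean ball with center $G_pz$ and radius $\sqrt{\rho(p)/p}$, and take*
$$\hat x=\tilde x\;\mathbf 1\{N_s(z)>2\sqrt s\}.\tag{7}$$

In particular, $\gamma_C\asymp\Psi_*$ when $M^2\le L^2/2$. The lower bound in (6) degenerates as $M\to L$, and we do not determine $\gamma_C$ in general in that limit.

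**Theorem 3.** *Let $D=\sqrt{r_1/r_0}$. Every instance of the complex model above satisfies*
$$\gamma_L\le10(1+D)\gamma_G\le10(1+D)\gamma_C.$$
*For every $D\ge2$ there is an instance with $m=3$, $M=L$ and diagonal $T,Q$ for which*
$$\gamma_L\ge\frac{D}{720}\gamma_C\ge\frac{D}{720}\gamma_G.$$

The estimator of [5] can therefore be beaten by an unbounded factor under the hypotheses of that paper, with no Gaussian assumption.

## 3. THE MINIMAX RATIO FOR SOME CHOICES OF $T$

Let $\sigma_1=\lambda_{\max}(Q)$, $\kappa=\sigma_1\operatorname{Tr}Q^{-1}\ge m$ and $R=\sigma_1\rho$. Suppose that $T\in\{Q,I\}$ and $a_1\ge1$. Taking $S$ in (1) to be a multiple of $Q^{-1}$ shows that $R\ge\min\{a_1,\kappa\}\ge1$, while $S\preceq Q^{-1}$ gives $R\le\kappa$.

Every $x\in\mathcal U$ has $\|x\|_Q^2\le a_1$ and $\|x\|^2\ge\|x\|_Q^2/\sigma_1$. A scaled top eigenvector of $Q$ gives equality in both. Hence
$$\beta=\frac{1+a_1}{1+a_1/R}\asymp\min\{a_1,\kappa\}.$$
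Moreover, $\ln_+(\rho/r_0)$ exceeds $\ln_+(1/(\sigma_1r_0))$ by an amount between $0$ and $\ln\kappa$. Theorem 1 therefore gives
$$\gamma_G\asymp\min\Big\{a_1,\ \kappa+\ln_+\frac1{\sigma_1r_0}\Big\}.\tag{8}$$

### 3.1 The Minimax Ratio For $T=H^*C_w^{-1}H$

If $L\ge1$ and $M^2\le L^2/2$, then
$$\gamma_G\asymp\min\{L^2,\ \kappa+\ln_+M^{-2}\},\qquad \gamma_C\asymp\gamma_L\asymp\min\{L^2,\ \kappa(1+M^{-2})\}.\tag{9}$$
The first relation is (8). For the second, the zero and least-squares estimators have ratios $1+L^2$ and $\kappa(1+M^{-2})$. Conversely, $\Psi(s)\ge L^2$ if $s\ge L^2$. If $s<L^2$, then $k(s)=m$ and $\rho(m/s)=\operatorname{Tr}Q^{-1}$, so $\Psi(s)\ge\kappa(1+M^{-2})$. Now apply (6).

For this weighting, knowing that the noise is Gaussian replaces a polynomial dependence on $1/M$ by a logarithmic one.

### 3.2 The Minimax Ratio For $T=I$

If $\sigma_1L^2\ge1$, then (8) becomes
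$$\gamma_G\asymp\min\Big\{\sigma_1L^2,\ \kappa+\ln_+\frac1{\sigma_1M^2}\Big\}.$$
Here $D=L/M$. By Theorem 3, when $M=L$ the linear estimator of [5] is within a factor $20$ of the optimum over all estimators, however ill-conditioned $H$ is.

## 4. DERIVATION

We begin with three facts used for both noise models.

**Lemma 1.** *For $p>0$ and $x\in\mathcal U$,*
$$E\|G_p\xi\|^2+p\|(I-G_p)x\|^2\le\rho(p).$$

*Proof.* The matrix $K=P+\mu T$ satisfies $K\succeq I$ and $K\succeq P\succeq0$. Hence
$$G_p^*G_p=PK^{-2}P\preceq PK^{-1}P\preceq P.$$
Since $I-G_p=K^{-1}\mu T$, the same argument gives $(I-G_p)^*(I-G_p)\preceq\mu T$. The left side of the claim is thus at most $\operatorname{Tr}(PQ^{-1})+\mu pL^2$, which equals $\rho(p)$ by (2). ∎

**Lemma 2.** *(a) For $x\in\mathcal U$, we have $\rho/f(x)\le\beta(1+\rho/\|x\|^2)$. If also $\|x\|^2<\rho$, then $1+\|x\|_Q^2<2\beta$.*

*(b) $k(2\beta)+1\le2\beta$. In particular, $\beta\ge1/2$.*

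*Proof.* Part (a) follows directly from (3). For (b), let $j$ be the largest index with $a_j\ge j$, or $j=0$ if there is none. Then $a_i<j+1$ for $i>j$, so it suffices to show that $j+1\le2\beta$.

For any $x\in\mathcal U$, the matrix $xx^*/(1+\|x\|_Q^2)$ is feasible in (1) with $p=1$. Thus $\|x\|^2/\rho\le1+\|x\|_Q^2$, and $\beta\ge1/2$. This settles $j=0$.

If $j\ge1$, the matrix $\sum_{i\le j}v_iv_i^*$ is feasible, because $\sum_{i\le m}v_iv_i^*=Q^{-1}$ and $\sum_{i\le j}1/a_i\le1$. Hence $\sum_{i\le j}\|v_i\|^2\le\rho$. By averaging over signs, some $x=\sum_{i\le j}\pm v_i$ has $\|x\|^2\le\rho$. It also has $\|x\|_Q^2=j$ and $\|x\|_T\le L$. Choose $c\ge1$ with $cx\in\mathcal U$. Then
$$\beta\ge\frac{1+c^2j}{1+c^2}\ge\frac{1+j}2.\qquad∎$$

**Lemma 3.** *For any zero-mean noise of covariance $C_w$, any $x\in\mathcal U$ and $s,\tau>0$,*
$$(1+\|x\|_Q^2)\Pr\{N_s(z)\le\tau\}\le\tau^2+s+2.$$

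*Proof.* Put $\nu=N_s(x)$ and $h=\max\{\nu-\tau,0\}$. Since $\sum_i|v_i^*Qx|^2/a_i\le1$, we have $\|x\|_Q^2\le\nu^2+s$.

The coordinates $v_i^*Q\xi$ have identity covariance. If $h>0$, projecting the first $k(s)$ coordinates of $z$ onto the direction of those of $x$ gives $N_s(z)\ge\nu+\eta$, where $\eta$ is real with zero mean and variance at most one. By the one-sided Chebyshev inequality, the probability is at most $1/(1+h^2)$. This bound is trivial for $h=0$. The claim now follows from $\nu^2\le(\tau+h)^2\le(\tau^2+1)(1+h^2)$. ∎

For the estimators (5) and (7), write $\mathcal O$ for the event that the threshold is exceeded. Lemma 3 bounds the contribution of the complement of $\mathcal O$ to the ratio.

### 4.1 Upper Bound For Gaussian Noise

The zero estimator has ratio $1+a_1\le a_1+2\beta$, which covers the case $\ell=a_1$. Otherwise $\ell=\ln_+(\rho/r_0)$. We show that $\mathcal O$ then contributes at most $2\beta$ to the ratio of (5). For $\|x\|^2\ge\rho$, this follows from Lemmas 1 and 2(a).

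Suppose that $\|x\|^2<\rho$. Then $N_{2\beta}(x)\le\sqrt{2\beta}$, so
$$\mathcal O\subseteq\mathcal A=\{N_{2\beta}(\xi)>b\},\qquad b=\sqrt\ell+\sqrt{2\beta}.$$
Write $\xi=\sum_i\zeta_iv_i$ with independent $\zeta_i\sim\mathcal{CN}(0,1)$. Let $k=k(2\beta)$, and let $Z_j$ denote a sum of $j$ independent unit exponential variables.

For $i\le k$, symmetry and the gamma density give
$$E[|\zeta_i|^2\mathbf 1_{\mathcal A}]=k^{-1}E[Z_k\mathbf 1\{Z_k>b^2\}]=\Pr\{Z_{k+1}>b^2\}.$$
For $i>k$, the expectation is $\Pr(\mathcal A)=\Pr\{Z_k>b^2\}$, which is no larger. Gaussian concentration gives $\Pr\{\sqrt{Z_j}>\sqrt j+t\}\le e^{-t^2}$ for $t\ge0$. By Lemma 2(b), all these quantities are therefore at most $e^{-\ell}$.

The event $\mathcal A$ is invariant under a sign change of any $\zeta_i$, so cross terms vanish. Lemma 1 yields
$$E[\|G_1z-x\|^2\mathbf 1_{\mathcal A}]\le e^{-\ell}\Big(\|(I-G_1)x\|^2+\sum_i\|G_1v_i\|^2\Big)\le e^{-\ell}\rho.$$
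After division by $f(x)$, this is at most $e^{-\ell}\beta(1+\rho/r_0)\le2\beta$.

Adding the bound of Lemma 3 and using $2\le4\beta$, the ratio is at most
$$(\sqrt\ell+\sqrt{8\beta})^2+8\beta\le(\sqrt\ell+4\sqrt\beta)^2.$$

### 4.2 Lower Bounds For Gaussian Noise

Let $\hat x$ be any estimator with finite ratio $\gamma$.

**The bound $\gamma\ge\beta/10$.** We use a prior on the vertices of a cube, in the spirit of [2]. Diagonalizing a quadratic form so that random signs preserve its value is a device from [9]. Complex phases let us keep all vertices in $\mathcal U$, even when $M=L$.

Let $x$ attain the maximum in (3), and put $t=\|x\|_Q$. Let $S$ attain $\rho$ in (1). Factor $S=FF^*$ with $F$ square and $F^*TF$ diagonal. Multiply each column of $F$ by a unit scalar so that $\operatorname{Re}(x^*TF)=0$. For $\epsilon$ uniform on $\{\pm1\}^m$, set
$$x_\epsilon=cx+F\epsilon/\sqrt3,\qquad\text{so that}\qquad \|x_\epsilon\|_T^2=c^2\|x\|_T^2+\operatorname{Tr}(TS)/3.$$
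Take the largest $c\in(0,1]$ for which the last expression is at most $L^2$. Then $c^2\ge2/3$. Either $c=1$ or the expression equals $L^2$, so every $x_\epsilon$ lies in $\mathcal U$.

We first bound the Bayes risk. The statistic $z$ is sufficient, and $B=Q^{1/2}F$ satisfies $BB^*\preceq I$. Let $o=\epsilon/\sqrt3+\zeta$, and let $\zeta,\zeta'$ be independent $\mathcal{CN}(0,I)$ vectors. Given $\epsilon$, the vector $Q^{1/2}(z-cx)$ has the same law as $Bo+(I-BB^*)^{1/2}\zeta'$. The Bayes risk is thus at least the one obtained by observing $o$.

Given $o$, the signs are independent. The relevant observation for $\epsilon_i$ is $\sqrt2\operatorname{Re}o_i$, which is $\mathcal N(a\epsilon_i,1)$ with $a^2=2/3$. With $\phi$ the standard normal density, its marginal density is $\phi(u)e^{-a^2/2}\cosh(au)$, and the posterior variance is $\cosh^{-2}(au)$. Since $\cosh u\le e^{u^2/2}$, the mean posterior variance is
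$$e^{-a^2/2}\int\frac{\phi(u)}{\cosh(au)}\,du\ge\frac{e^{-a^2/2}}{\sqrt{1+a^2}}>0.55.$$
As $\operatorname{Tr}FF^*=\rho$, we conclude that
$$\gamma\,Ef(x_\epsilon)\ge0.55\,\rho/3.\tag{10}$$

Next we bound $Ef(x_\epsilon)$. Let $\eta=\operatorname{Re}(x^*QF\epsilon)/(\sqrt3\,t)$. Then $E\eta^2\le1/3$ and $\|x_\epsilon\|_Q\ge|ct+\eta|$. We use Peetre's inequality
$$1+(u+v)^2\le\tfrac43(1+u^2)(1+v^2),$$
which is equivalent to $(1-2uv)^2+(u-v)^2\ge0$. With $u=ct+\eta$ and $v=-\eta$, it gives
$$f(x_\epsilon)\le\frac43\,\frac{\|x_\epsilon\|^2(1+\eta^2)}{c^2(1+t^2)}.$$

Every real linear combination $X$ of the signs satisfies $EX^4\le3(EX^2)^2$. Applying Cauchy–Schwarz to the real and imaginary parts of the coordinates of $F\epsilon$ gives $E[\|F\epsilon\|^2\eta^2]\le3\rho E\eta^2\le\rho$. Terms odd in $\epsilon$ have mean zero, so
$$E[\|x_\epsilon\|^2(1+\eta^2)]\le\tfrac43c^2\|x\|^2+\tfrac23\rho\le\tfrac43c^2(\|x\|^2+\rho).$$
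Hence $Ef(x_\epsilon)\le16\rho/(9\beta)$, and (10) gives $\gamma\ge\beta/10$.

**The logarithmic bound.** We use a two-point constrained risk argument of the type introduced by Brown and Low [10], with Hölder's inequality to retain the leading constant. Assume that $\ell>0$, so $r_0<\rho$. Put $g=1+\sqrt\gamma$ and $U=\max\{g^2,2\beta\}$. We claim that
$$\ell\le\big(\sqrt U+\sqrt{2\beta}+\sqrt{2\ln g}\big)^2+2\ln g.\tag{11}$$
This is immediate if $U>a_1$, so suppose that $U\le a_1$.

Choose $x_0\in\mathcal U$ with $\|x_0\|^2=r_0$. By Lemma 2(a), $\|x_0\|_Q^2<2\beta$. Since $\mathcal U$ is connected, it contains a point $x_1$ with $\|x_1\|_Q^2=U$. The same lemma forces $\|x_1\|^2\ge\rho$.

Let $E_i$ denote expectation at $x_i$, and put $\psi=\min\{1,\|\hat x\|/\|x_1\|\}$. Since $1-\psi\le\|\hat x-x_1\|/\|x_1\|$,
$$E_1\psi\ge1-\sqrt{\gamma/(1+U)}\ge1/g.$$
At the other point, $E_0\|\hat x\|^2\le g^2r_0$, so $E_0\psi^2\le g^2e^{-\ell}$. Thus $J=-\ln E_0\psi^2$ satisfies $\ell\le J+2\ln g$. It is finite because the two Gaussian laws are equivalent.

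Let $d=\|x_1-x_0\|_Q$, so that $0<d\le\sqrt U+\sqrt{2\beta}$. The likelihood ratio $\Lambda$ of the law at $x_1$ to the law at $x_0$ satisfies $E_0\Lambda^\alpha=e^{\alpha(\alpha-1)d^2}$. For $\alpha>1$, Hölder's inequality and $0\le\psi\le1$ give
$$g^{-2}\le E_1\psi^2\le\exp\{-(1-1/\alpha)J+(\alpha-1)d^2\}.$$
If $\sqrt J>d$, the choice $\alpha=\sqrt J/d$ makes the exponent $-(\sqrt J-d)^2$. So $\sqrt J\le d+\sqrt{2\ln g}$ in all cases, which proves (11).

Since $1\le2\beta\le20\gamma$, we have
$$\sqrt U\le(1+\sqrt{20})\sqrt\gamma,\qquad 2\ln g\le2\sqrt\gamma\le9\gamma.$$
Substitution in (11) gives $\ell\le[(4+2\sqrt{20})^2+9]\gamma\le180\gamma$.

Finally, (11) holds at $\gamma=\gamma_G$ by continuity. If $\beta/\ell\to0$, then $\ell\to\infty$, and the upper bound gives $\gamma_G\le(1+o(1))\ell$. Hence $\ln g=o(\ell)$, and (11) gives $\gamma_G\ge(1-o(1))\ell$. This completes the proof of Theorem 1. ∎

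### 4.3 Derivation When Only The Covariance Is Known

**Upper bound.** Fix $s\ge2\beta\ge1$. If $k(s)=0$, the zero estimator has ratio $1+a_1\le2s$. Otherwise $0<p\le1$ by Lemma 2(b).

Put $b=\sqrt{\rho(p)/p}$. By Lemma 1, the ball defining $\tilde x$ contains $x+G_p\xi$. The ball has diameter $2b$, and projection onto it does not increase the distance to any of its points. Therefore
$$\|\tilde x-x\|\le\|G_1z-x\|+2\|G_p\xi\|,\qquad \|\tilde x-x\|\le2b+\|G_p\xi\|.\tag{12}$$

If $\|x\|^2\ge\rho$, the first inequality and Lemma 1 give $E\|\tilde x-x\|^2\le9\rho$. By Lemma 2(a), $\mathcal O$ contributes at most $18\beta\le9s$ to the ratio.

If $\|x\|^2<\rho$, then $N_s(x)\le\sqrt s$. Markov's inequality gives $\Pr(\mathcal O)\le\Pr\{N_s(\xi)^2>s\}\le p$. The second inequality in (12) then yields
$$E[\|\tilde x-x\|^2\mathbf 1_{\mathcal O}]\le\big(2b\sqrt p+\sqrt{\rho(p)}\big)^2=9\rho(p).$$

By Lemma 3, the complement of $\mathcal O$ contributes at most $5s+2\le7s$. The ratio is thus at most $16s+9\rho(p)/f_0\le16\Psi(s)$.

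**Lower bound.** Assume that $\Delta=1-M^2/L^2>0$. Let $\hat x$ have ratio at most $\gamma<\infty$ under every zero-mean law of covariance $C_w$. By Theorem 1, $2\beta\le20\gamma$.

The ratio bound also holds for zero-mean noise of covariance $C'\preceq C_w$. To see this, add an independent vector that is $\mathcal{CN}(0,(C_w-C')/\delta)$ with probability $\delta$ and zero otherwise. The original risk is at most $(1-\delta)^{-1}$ times the new one, and we let $\delta\to0$. Taking $w=0$ gives, in particular,
$$\|\hat x(Hx)-x\|^2\le\gamma f(x),\qquad x\in\mathcal U.\tag{13}$$

Set $s=32\gamma/\Delta\ge2\beta$, $k=k(s)$ and $p=k/s$. It suffices to prove $\rho(p)\le29\gamma f_0$, since then $\Psi(s)\le61\gamma/\Delta$. We may assume that $k\ge1$. We construct a noise whose rare values imitate noiseless observations of other parameters.

Let $S_p$ attain $\rho(p)$, and put $S=\frac12\big(S_p+\sum_{i\le k}v_iv_i^*\big)$. Then
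$$S\preceq Q^{-1},\qquad \operatorname{Tr}(TS)\le pL^2,\qquad \operatorname{Tr}(QS)\ge sp/2,\qquad \operatorname{Tr}S\ge\rho(p)/2.$$
Thus $A=Q-sT/(2L^2)$ satisfies $\operatorname{Tr}(AS)\ge0$. Factor $S=FF^*$ with $F$ square and $F^*AF$ diagonal. Every sign vector $\epsilon$ then satisfies $(F\epsilon)^*A(F\epsilon)\ge0$.

Choose $x_0$ with $f(x_0)=f_0$ and $\|x_0\|_T=M$. For each nonzero $F\epsilon$, choose a complex multiple $h_\epsilon$ of it such that
$$\|h_\epsilon\|_T^2=\Delta L^2,\qquad \operatorname{Re}(x_0^*Th_\epsilon)=0,\qquad \operatorname{Re}(x_0^*Qh_\epsilon)\ge0.$$
These conditions are met by choosing the modulus, the phase and the sign in turn. They imply $\|x_0+h_\epsilon\|_T=L$ and
$$\|x_0+h_\epsilon\|_Q^2\ge\|x_0\|_Q^2+s\Delta/2=\|x_0\|_Q^2+16\gamma.$$
Hence $\sqrt{\gamma f(x_0+h_\epsilon)}\le\sqrt{\gamma f_0}+\|h_\epsilon\|/4$. By (13),
$$\tfrac34\|h_\epsilon\|\le\|\hat x(H(x_0+h_\epsilon))-x_0\|+\sqrt{\gamma f_0}.\tag{14}$$

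Define $\pi_\epsilon=2^{-m}\|F\epsilon\|_T^2/(\Delta L^2)$. Then
$$\sum_\epsilon\pi_\epsilon h_\epsilon h_\epsilon^*=S,\qquad \sum_\epsilon\pi_\epsilon\le\frac p\Delta=\frac{k}{32\gamma}\le1,$$
where the last step uses $k\le2\beta\le20\gamma$. Give $w$ mass $\pi_\epsilon/2$ at each of $\pm Hh_\epsilon$, and the remaining mass at zero. It has zero mean and covariance $HSH^*\preceq HQ^{-1}H^*\preceq C_w$. The MSE at $x_0$ is therefore at most $\gamma f_0$.

Applying Minkowski's inequality to (14) with weights $\pi_\epsilon/2$ gives
$$\tfrac38\sqrt{\rho(p)}\le\tfrac34\sqrt{\operatorname{Tr}S/2}\le2\sqrt{\gamma f_0}.$$
Thus $\rho(p)\le(256/9)\gamma f_0\le29\gamma f_0$, which proves Theorem 2. ∎

## 5. EXAMPLES

As a first example, fix $m$, let $H=C_w=T=I$ and $L=1/M$, and let $M\to0$. Eventually $\rho=m$, $\beta\le m$ and $\ell=\ln(m/M^2)$. Theorem 1 and (9) give
$$\gamma_G\sim2\ln(1/M),\qquad \gamma_L\asymp M^{-2}.$$
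By (9), this gain disappears if only the covariance is known. The example in the following proof has a gain that holds for every noise law.

*Proof of Theorem 3.* By (3), the zero estimator has ratio at most $\beta(1+r_1/\rho)$. By Lemmas 1 and 2(a), $G_1z$ has ratio at most $\beta(1+\rho/r_0)$. The smaller of $r_1/\rho$ and $\rho/r_0$ is at most $D$. Hence $\gamma_L\le(1+D)\beta\le10(1+D)\gamma_G$.

For the converse, let $D\ge2$ and take $H=I$, $C_w=Q^{-1}$, $M=L=1$, and
$$Q=\operatorname{diag}(D,\ D^2,\ D^{-1}),\qquad T=\operatorname{diag}(D^{-2},\ 1,\ D^{-2}).$$
Then $r_0=1$, $r_1=D^2$, $1/f_0=1+D^2$ and $(a_1,a_2,a_3)=(D^3,D^2,D)$.

We have $\rho\le\operatorname{Tr}Q^{-1}\le2D$ and $Q\preceq D^2T+DI$, so $\beta\le\max\{1+D^2,D\rho\}\le2D^2$. For $s=4D^2$ we have $k(s)\le1$ and $\rho(k(s)/s)\le r_1/s=1/4$. Thus $\Psi(s)\le5D^2$, and Theorem 2 gives $\gamma_C\le80D^2$.

Now let $\hat x=Gy$ be any linear estimator. Its variance is at least $|G_{33}|^2D$, so its ratio at $x=(0,1,0)$ is at least $|G_{33}|^2D^3$. At the two points $D(1,0,\pm1)/\sqrt2$, we have $f\le2/D$, and the average squared bias is at least $|1-G_{33}|^2D^2/2$. The ratio of $Gy$ is therefore at least
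$$D^3\max\{|G_{33}|^2,\ |1-G_{33}|^2/4\}\ge D^3/9.$$
Hence $\gamma_L\ge D\gamma_C/720$. ∎

## REFERENCES

[1] M. S. Pinsker, "Optimal filtering of square-integrable signals in Gaussian noise," *Problems Inform. Transmission*, vol. 16, 1980.

[2] D. L. Donoho, R. C. Liu, and B. MacGibbon, "Minimax risk over hyperrectangles, and implications," *Ann. Statist.*, vol. 18, 1990.

[3] A. Juditsky and A. Nemirovski, "Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss," *Ann. Statist.*, vol. 46, 2018; arXiv:1602.01355.

[4] Y. C. Eldar, A. Ben-Tal, and A. Nemirovski, "Linear minimax regret estimation of deterministic parameters with bounded data uncertainties," *IEEE Trans. Signal Processing*, vol. 52, 2004.

[5] Y. C. Eldar, "MSE-ratio regret estimation with bounded data uncertainties."

[6] P. J. Bickel, "Minimax estimation of the mean of a normal distribution subject to doing well at a point," in *Recent Advances in Statistics*, Academic Press, 1983.

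[7] D. L. Donoho and I. M. Johnstone, "Ideal spatial adaptation by wavelet shrinkage," *Biometrika*, vol. 81, 1994.

[8] T. B. Armstrong, P. Kline, and L. Sun, "Adapting to misspecification," arXiv:2305.14265.

[9] A. Nemirovski, C. Roos, and T. Terlaky, "On maximization of quadratic form over intersection of ellipsoids with common center," *Math. Programming*, vol. 86, 1999.

[10] L. D. Brown and M. G. Low, "A constrained risk inequality with applications to nonparametric functional estimation," *Ann. Statist.*, vol. 24, 1996.
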